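# The price of few recourse solutions in min-sup-min robust combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-sup-min robust optimization, $K$ solutions are prepared in advance and the best feasible one is implemented once the data are known. We determine how much a short list loses, in the worst case, against full adaptivity. We assume $n$ binary variables, a convex compact uncertainty set, affine data, and a fixed number $L$ of uncertain constraints.

For non-negative packing problems in which every item fits on its own, polynomially many solutions recover a fraction $1/(2L+1)$ of the fully adaptive profit without violating any constraint. Over a matroid, and in particular for the knapsack problem, they recover $1/(L+1)-\varepsilon$. Exceeding $1/(2L+1)$ or $1/(L+1)$, respectively, by any constant can require $2^{\Omega(n)}$ solutions.

For minimization with non-negative coefficients, suppose that cost and capacities may be exceeded by a factor $\alpha$. Then $n+1$ solutions suffice if $\alpha\ge L+1$. The worst-case number is $2^{n/(\log n)^{\Theta(1)}}$ if $2<\alpha<L+1$, and $2^{\Theta(n)}$ if $1\le\alpha<2$. Improving on any of the three guarantees of the polynomial lists is also $\mathcal{NP}$-hard.

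Finally, a continuous function of a fixed number of bi-affine quantities admits exact lists of subexponential length on all instances if and only if it is quasi-concave.

*Key words:* robust optimization, combinatorial optimization, $K$-adaptability, constraint uncertainty, approximation

## 1. Introduction

A static robust solution must cope with every realization of the data, whereas a fully adaptive decision maker reoptimizes after observing them. Finite adaptability (Bertsimas and Caramanis 2010) is a compromise in which the decision is taken from a list of $K$ prepared solutions. Its combinatorial version with uncertain costs is the min-max-min problem of Buchheim and Kurtz (2017). Arslan et al. (2022) allow uncertain constraints and non-linear functions, call the result the *min-sup-min* problem, and solve it by enumeration and scenario generation. These models are useful to the extent that a short list can stand in for the whole feasible set.

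When only the objective is uncertain, it can. For linear costs, $n+1$ solutions are as good as all of them (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). For costs that are concave in $d$ uncertain parameters, $d+1$ solutions suffice (Kurtz 2024).

Much less is known under constraint uncertainty. Hanasusanto et al. (2015) show that exactness may require every feasible solution. Kurtz (2024) gives bounds in terms of the number of regions on which the feasible set is constant, and this number can be exponential. The convergence rates of Rezaei et al. (2026) also call for a number of solutions exponential in $d$. Bertsimas et al. (2011) obtain guarantees for right-hand side uncertainty that depend on the symmetry of the uncertainty set. El Housni and Goyal (2018) prove limitations of polynomially many policies for continuous recourse and a growing number of constraints. To our knowledge, the best guarantee of a list of polynomial length was unknown even for a single knapsack constraint with uncertain profits and weights, a standard benchmark of this literature.

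**Our contribution.** We determine this guarantee for every fixed number $L\ge1$ of uncertain constraints, when the uncertainty set is convex and compact and the coefficients are affine and non-negative. The packing results assume that each item fits on its own, and we show that they fail otherwise.

| Problem | Guarantee of a polynomial list | Length needed to beat the threshold |
|---|---|---|
| Packing, e.g. knapsack with conflicts | fraction $1/(2L+1)$ of the profit, no violation | $2^{\Omega(n)}$ |
| Knapsack, also over a matroid | fraction $1/(L+1)-\varepsilon$ of the profit, no violation | $2^{\Omega(n)}$ |
| Resource-constrained minimization | cost and capacities multiplied by $L+1$ | $2^{\Omega(n/\log^4n)}$ |

For polyhedral uncertainty, the lists can be computed in polynomial time (randomized in the second row) from a linear optimization oracle that ignores the uncertain constraints. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time method estimates the fully adaptive value more accurately. In this sense $K$-adaptability is an optimal approximation method for these problems.

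The bound in the last row cannot be raised to $2^{\Omega(n)}$ when $L\ge2$, because there is a second threshold that does not depend on $L$. Every factor above $2$ is reached with $2^{o(n)}$ solutions, and no factor below $2$ is.

We also treat arbitrary non-linear requirements on a fixed number of bi-affine quantities. A convex hull condition decides whether $d+1$ solutions suffice or exponentially many can be needed. This gives a converse to the theorem of Kurtz (2024) on concave objectives.

Several of our tools are standard: Helly's theorem, weighted sums of criteria (see Aissi et al. 2009), and the separate treatment of large and small items. Others are credited where they are used.

**Structure of the paper.** Section 2 defines the problem and proves the dichotomy for non-linear functions. Section 3 treats resource-constrained problems, Section 4 packing problems, and Section 5 their complexity. Section 6 concludes, and the appendix contains one deferred proof.

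**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta_s$ for the probability simplex in $\mathbb R^s$, and $e_\sigma$ for its vertices. Binary vectors are identified with their supports. Constants may depend on $L$ and on accuracy parameters, but not on $n$. Each lower bound is built for a sequence of sizes with bounded consecutive ratios, and extends to all large $n$ by adding dummy variables.

## 2. Methodological development

### 2.1. Problem definition

Let $X_0\subseteq\{0,1\}^n$ describe the certain constraints and let $\Xi\subseteq\mathbb R^d$ be convex and compact. The min-sup-min problem is

$$
v_K=\min_{x^1,\dots,x^K\in X_0}\ \sup_{\xi\in\Xi}\ \min_{k\in[K]}\left\{f(\xi,x^k):\ g_\ell(\xi,x^k)\le b_\ell,\ \ell\in[L]\right\}. \tag{1}
$$

The fully adaptive value $v_\infty$ corresponds to $K=|X_0|$.

We suppose that $f$ and the $g_\ell$ are functions of an *outcome* $u(\xi,x)\in\mathbb R^m$ that is *bi-affine*, meaning affine in each argument. The outcome takes its values in a given convex set $D$ for all $\xi\in\Xi$ and $x\in X_0$. For instance, it may consist of a cost and $L$ loads, with $D=\mathbb R^{L+1}_+$.

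A guarantee is described by a target set $T\subseteq D$ and a set $B\subseteq D$ of unacceptable outcomes. An instance *meets* $T$ if every scenario admits a solution with outcome in $T$. A list *avoids* $B$ if, in every scenario, one of its members has its outcome outside $B$.

### 2.2. Objective uncertainty

We recall the min-max-min theorem in the form that we need.

**Proposition 1** (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). *Let $\varphi$ be bi-affine, and suppose that every $\xi\in\Xi$ admits $x\in X_0$ with $\varphi(\xi,x)\le0$. Then some $z\in\operatorname{conv}(X_0)$ satisfies $\varphi(\xi,z)\le0$ for all $\xi\in\Xi$. Moreover, some list of $n+1$ solutions contains, for every $\xi$, a member with $\varphi(\xi,x)\le 0$.*

The point $z$ comes from the minimax theorem and the list from Carathéodory's theorem. Suppose that the data are rational, that $\Xi$ is given by linear inequalities, and that a linear optimization oracle for $X_0$ is available. The ellipsoid method then finds $z$ and the list, or detects that the hypothesis fails, in polynomial time (Grötschel et al. 1988).

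### 2.3. Colorings and codes

Our lower bounds view a scenario as a mixture of exponentially many extreme scenarios. We construct solutions that are unacceptable in almost all extreme scenarios, but for different reasons, so that their average outcome is on target. The first lemma balances these reasons.

**Lemma 1.** *Let $\mu_1,\dots,\mu_q\ge0$ have sum $\bar\mu$, and let $\lambda\in\Delta_s$. There is a coloring $\kappa:[q]\to[s]$ such that*
$$\Big|\sum_{a:\kappa(a)=\sigma}\mu_a-\bar\mu\lambda_\sigma\Big|\le\max_a\mu_a\qquad\text{for all }\sigma\in[s].$$

*Proof.* Cut $[0,\bar\mu)$ into consecutive intervals of lengths $\mu_a$, and also into consecutive intervals of lengths $\bar\mu\lambda_\sigma$. Color each non-empty interval of the first kind by the interval of the second kind that contains its left endpoint. Each boundary between colors then moves to the right by at most $\max_a\mu_a$. □

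We use the following form of Chernoff's bound. If $Y$ is a sum of independent binary variables, then

$$
\mathbb E[Y]\le t/(2e)\quad\Longrightarrow\quad \mathbb P(Y\ge t)\le2^{-t}. \tag{2}
$$

For words $\omega,\omega'\in[q]^r$, let $\operatorname{agr}(\omega,\omega')$ be the fraction of positions at which they agree.

**Lemma 2.** *Let $\theta,\eta\in(0,1)$ and $q=\lceil2e/\theta\rceil$. There is a code $\mathcal C\subseteq[q]^r$ with $|\mathcal C|\ge2^{\theta r}$ whose distinct words have agreement less than $\theta$. For any distribution $\mu$ on $\mathcal C$, put $H=\{\omega:\mu(\omega)>\eta\}$ and $\mu_{ja}=\mu\{\omega\notin H:\omega_j=a\}$. Then $|H|\le1/\eta$ and*
$$
\frac1r\sum_{j}\sum_a\mu_{ja}^2\le\eta+\theta. \tag{3}
$$

*Proof.* Select words greedily, as in the Gilbert–Varshamov bound. By (2), each selected word excludes at most a fraction $2^{-\theta r}$ of $[q]^r$. The left-hand side of (3) equals $\sum_{\omega,\omega'\notin H}\mu(\omega)\mu(\omega')\operatorname{agr}(\omega,\omega')$. The diagonal terms sum to at most $\eta$, and the others to at most $\theta$. □

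### 2.4. Putting things together

**Theorem 1.** *Let $D\subseteq\mathbb R^m$ be convex and let $T,B\subseteq D$.*

1. *If $T\cap\operatorname{conv}(B)=\emptyset$, every instance that meets $T$ has a list of at most $d+1$ solutions that avoids $B$.*
2. *Suppose that $T$ and $B$ are open in $D$ and that $T\cap\operatorname{conv}(B)\ne\emptyset$. Then there is $c>0$ such that, for all large $n$, some instance with a polytope $\Xi$ and $d\le n$ meets $T$, while no list of fewer than $2^{cn}$ solutions avoids $B$.*

*Proof.* For part 1, the sets $\{\xi\in\Xi:u(\xi,x)\in\operatorname{conv}(B)\}$, $x\in X_0$, form a finite family of convex sets with empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection.

For part 2, take $u^1,\dots,u^s\in B$ and a positive $\lambda\in\Delta_s$ with $\sum_\sigma\lambda_\sigma u^\sigma\in T$. Let $\eta>0$ be small, let $\theta=\eta^2$, and take $\mathcal C$ from Lemma 2. Identify a word $\omega$ with the vector $(\mathbb 1[\omega_j=a])_{j,a}\in\mathbb R^{rq}$, and let $\Xi=\operatorname{conv}(\mathcal C)$. Agreement extends linearly by $\operatorname{agr}(\xi,\omega')=\frac1r\sum_k\xi_{k\omega'_k}$. On $\mathcal C$, it approximates the indicator of $\omega'$, which is the usual low-rank approximation of an identity matrix (see Alon 2009).

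A solution is a triple $x=(j,\kappa,H)$ with $j\in[r]$, $\kappa:[q]\to[s]$, $H\subseteq\mathcal C$ and $|H|\le1/\eta$. With $\tau=\eta/\min_\sigma\lambda_\sigma$, define

$$
\pi'_x(\xi)=\sum_a\xi_{ja}e_{\kappa(a)}+\sum_{\omega'\in H}\operatorname{agr}(\xi,\omega')\big(\lambda-e_{\kappa(\omega'_j)}\big),\qquad \pi_x=\tau\lambda+(1-\tau)\pi'_x,
$$

and $u(\xi,x)=\sum_\sigma\pi_x(\xi)_\sigma\,u^\sigma$.

We encode $x$ with $O(r)$ binary variables. Variable $(j,a,\sigma)$ states that position $j$ is used and $\kappa(a)=\sigma$. Variable $(i,\sigma,k,a)$ states that the $i$-th word $\omega'$ of $H$ has $\kappa(\omega'_j)=\sigma$ and $\omega'_k=a$. In this encoding $u$ is bi-affine.

Let $\omega\in\mathcal C$. The words of $H\setminus\{\omega\}$ contribute at most $\theta/\eta=\eta$ to $\pi'_x(\omega)$ in the maximum norm. Hence

$$
\|\pi'_x(\omega)-e_{\kappa(\omega_j)}\|_\infty\le\eta\ \text{ if }\omega\notin H,\qquad\|\pi'_x(\omega)-\lambda\|_\infty\le\eta\ \text{ if }\omega\in H. \tag{4}
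$$

The coordinates of $\pi_x(\omega)$ sum to one, and they are non-negative by the choice of $\tau$. Thus $\pi_x$ maps $\Xi$ into $\Delta_s$, and all outcomes lie in $D$.

If $\omega\notin H$, then $u(\omega,x)$ is within $O(\eta)$ of some $u^\sigma$, so it lies in $B$ when $\eta$ is small. Each solution is therefore acceptable for at most $1/\eta$ words. A list avoiding $B$ has at least $\eta2^{\theta r}$ members.

It remains to check that the instance meets $T$. Write $\xi=\sum_\omega\mu(\omega)\omega$ and take $H$ as in Lemma 2. By (3), some $j$ has $\max_a\mu_{ja}\le\sqrt{2\eta}$. Choose $\kappa$ by applying Lemma 1 to these masses. Averaging (4) over $\mu$ gives $\|\pi'_x(\xi)-\lambda\|_\infty\le\sqrt{2\eta}+\eta$. Hence $u(\xi,x)\in T$ when $\eta$ is small. The choice of $\eta$ does not depend on $r$. □

**Corollary 1.** *Let $L=0$ and $f=F\circ u$, where $F:D\to\mathbb R$ is continuous. If $F$ is quasi-concave, then $v_{d+1}=v_\infty$ on every instance. Otherwise, there are $c,\varepsilon>0$ and, for all large $n$, instances with $d\le n$ such that $v_K\ge v_\infty+\varepsilon$ for all $K<2^{cn}$.*

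*Proof.* In the first case, take $T=\{F\le v_\infty\}$ and the convex set $B=\{F>v_\infty\}$. In the second, there are $t<t'$ such that $T=\{F<t\}$ intersects the convex hull of $B=\{F>t'\}$. □

**Example 1.** Let the outcome consist of the cost and the $L$ loads, with $D=\mathbb R_+^{L+1}$ and all targets scaled to $1$. Suppose that coordinate $\ell$ may exceed its target by a factor $\alpha_\ell\ge1$. Then $\operatorname{conv}(B)=\{u\ge0:\sum_\ell u_\ell/\alpha_\ell>1\}$. Therefore $d+1$ solutions suffice if $\sum_{\ell=0}^L1/\alpha_\ell\le1$, and exponentially many can be needed otherwise.

**Example 2.** The all-or-nothing objective used by Arslan et al. (2022) is a reward times a success probability. Write it as $u_1e^{-u_2}$, let both quantities be uncertain, and suppose that the probability always lies in $[1/h,1]$. Let
$$S(h)=\max_{t\in[0,1]}(1-t+th)h^{-t}.$$
By convexity of the exponential, a mixture of outcomes of value at most $v$ has value at most $S(h)v$. A mixture of $(v,0)$ and $(hv,\ln h)$ attains this bound. So $d+1$ solutions lose at most the factor $S(h)$, and this is optimal for subexponential lists over all bi-affine instances. For example, $S(2)<1.062$.

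## 3. Resource-constrained problems

The instances of Theorem 1 have coefficients of both signs. We now consider the usual case

$$
u_\ell(\xi,x)=\sum_{i\in[n]}c_{\ell i}(\xi)x_i,\qquad\ell=0,\dots,L,
$$

where every $c_{\ell i}$ is affine and non-negative on $\Xi$. The cost is treated as resource $0$, with a target $b_0\ge v_\infty$. We suppose that all $b_\ell$ are positive and scale them to $1$, so every scenario admits a solution with $\max_\ell u_\ell\le1$. We write $m=L+1$.

A solution *$\alpha$-serves* $\xi$ if $\max_\ell u_\ell(\xi,x)\le\alpha$. Let $K_L(n,\alpha)$ be the least $K$ such that every instance has $K$ solutions that together $\alpha$-serve $\Xi$.

**Theorem 2.** *Fix $L\ge1$ and $\alpha\ge1$. There are $c,C>0$ such that the following hold for all large $n$.*

1. *If $\alpha\ge L+1$, then $K_L(n,\alpha)\le n+1$.*
2. *If $\alpha<L+1$, then $K_L(n,\alpha)\ge2^{cn/\log^4n}$.*
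3. *If $\alpha>2$, then $K_L(n,\alpha)\le2^{Cn(\log\log n)^2/\log n}$.*
4. *If $\alpha<2$, then $K_L(n,\alpha)\ge2^{cn}$, even for the shortest path problem in series-parallel graphs.*

Part 1 is Proposition 1 with $\varphi=\sum_\ell u_\ell-m$. Part 3 is proved in Appendix A.

### 3.1. Shortest path problem

*Proof of part 4.* It suffices to take $L=1$. Choose $\eta>0$ with $\beta:=1/(\frac12+\eta)>\alpha$. Let $\theta=1-\alpha/\beta$, $q=\lceil2e/(\eta\theta)\rceil$ and $\Xi=(\Delta_q)^r$. Write $\xi_j(S)=\sum_{a\in S}\xi_{ja}$. The source and the sink are joined in two ways.

- For each $j\in[r]$ and $S\subseteq[q]$, a direct arc consumes $\beta\,(\xi_j(S),\,1-\xi_j(S))$.
- There is also a chain of $r$ bundles of parallel arcs. Bundle $j$ has an arc for each $S\subseteq[q]$ with $|S|\le1/\eta$, which consumes $(\beta/r)\,(1-\xi_j(S),\,0)$.

The graph has $O(r)$ arcs. Given $\xi$, let $S_j=\{a:\xi_{ja}>\eta\}$. If $\xi_j(S_j)\ge\frac12$ for all $j$, the corresponding path along the chain consumes at most $\beta/2\le1$. Otherwise, some $S_j$ can be extended to a set of mass in $[\frac12,\frac12+\eta]$, whose direct arc $1$-serves $\xi$.

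Now take a uniformly random vertex of $\Xi$, which selects one symbol for each $j$. No direct arc $\alpha$-serves it. A path along the chain does so only if at least $\theta r$ of its sets contain the selected symbol. The expected number of such sets is at most $r/(\eta q)$, so by (2) this has probability at most $2^{-\theta r}$. Hence $2^{\theta r}$ paths are needed. □

### 3.2. Several resources

To reach the factor $L+1$, we must cancel the contribution of the heavy words $H$ without negative coefficients. We do so with a telescoping sum along a binary tree.

*Proof of part 2.* Fix $\beta\in(\alpha,m)$. Choose $\eta\in(0,1)$ such that $\beta(1-\eta)>\alpha$ and $\beta(1/m+\sqrt{3\eta}+3\eta)\le1$. Let $r=2^h$ and $\theta=\eta^2/h$, and take $\mathcal C$ from Lemma 2, with positions indexed modulo $r$. Scenarios are distributions on $\mathcal C$, so it suffices to give the coefficients at each word $\omega$. There are two kinds of items.

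- Item $(j,a,\ell)$ consumes $\beta\,\mathbb 1[\omega_j=a]$ of resource $\ell$.
- Item $(i,t,k,k',a,a')$, where $1\le i\le1/\eta$, $0\le t<h$ and $k'\in\{2k,2k+1\}$, consumes $\beta2^{-t-1}\,\mathbb 1[\omega_k=a,\ \omega_{k'}\ne a']$ of resource $0$.

Since $q=O(h)$, there are $n=O(rh^3)$ items.

Let $I_t(j)=\{2^tj,\dots,2^tj+2^t-1\}$ modulo $r$. For $\omega'\in\mathcal C$, define

$$
\psi_{j,\omega'}(\omega)=\sum_{t=0}^{h-1}2^{-t-1}\sum_{k\in I_t(j)}\ \sum_{k'\in\{2k,2k+1\}}\mathbb 1[\omega_k=\omega'_k,\ \omega_{k'}\ne\omega'_{k'}].
$$

Let $A_t$ be the fraction of $I_t(j)$ on which $\omega$ and $\omega'$ agree. In the term of index $t$, the position $k'$ runs exactly once through $I_{t+1}(j)$. This term therefore lies between $A_t-A_{t+1}$ and $A_t$. Moreover, $A_h=\operatorname{agr}(\omega,\omega')$, and for each $t$ the average of $A_t$ over $j$ is also $\operatorname{agr}(\omega,\omega')$. Thus $\psi_{j,\omega'}(\omega')=0$, while for $\omega\ne\omega'$,

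$$
\psi_{j,\omega'}(\omega)\ge\mathbb 1[\omega_j=\omega'_j]-\theta,\qquad\frac1r\sum_j\psi_{j,\omega'}(\omega)\le h\theta=\eta^2. \tag{5}
$$

A solution is given by a position $j$, a coloring $\kappa:[q]\to\{0,\dots,L\}$, and a set $H\subseteq\mathcal C$ with $|H|\le1/\eta$. It selects item $(j,a,\kappa(a))$ for every $a\notin\{\omega'_j:\omega'\in H\}$. For the $i$-th word $\omega'$ of $H$, it also selects the items of first index $i$ that make up $\beta\psi_{j,\omega'}$.

Let $\omega\notin H$. If $\omega_j\ne\omega'_j$ for all $\omega'\in H$, some resource is charged at least $\beta$. Otherwise, (5) shows that resource $0$ is charged at least $\beta(1-\theta)>\alpha$. Each solution thus $\alpha$-serves at most $1/\eta$ words. We need $\eta2^{\theta r}=2^{\Omega(n/\log^4n)}$ solutions.

Given a scenario $\mu$, take $H$ as in Lemma 2. By (3) and (5), some $j$ satisfies
$$\sum_a\mu_{ja}^2+\sum_{\omega'\in H}\mathbb E_\mu[\psi_{j,\omega'}]\le3\eta.$$
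Apply Lemma 1 to the masses $\mu_{ja}$ with uniform $\lambda$. The resulting solution consumes at most $\beta(1/m+\sqrt{3\eta}+3\eta)\le1$ of every resource. □

## 4. Packing problems

We now allow no violation of the constraints. The nominal problem is

$$
\max\left\{p(\xi)^\top x:\ x\in X_0,\ w_\ell(\xi)^\top x\le1,\ \ell\in[L]\right\}.
$$

Let $V_K$ and $V_\infty$ be the values of the maximization counterpart of (1). A scenario in which no member of the list is feasible has profit $0$.

**Assumption 1.** *The set $X_0$ contains all singletons and is closed under taking subsets. Profits and weights are affine, with $p_i(\xi)\ge0$ and $0\le w_{\ell i}(\xi)\le1$ on $\Xi$.*

The bound $w_{\ell i}\le1$ says that each item fits on its own. The following example shows that it cannot be dropped.

**Example 3.** Let $L=1$, $\Xi=[0,1]^r$ and $\delta=1/(2r)$. For each $j$, there are two items of profit $1$, with weights $2\xi_j$ and $2(1-\xi_j)$. There is also a special item of profit $2r^2\xi_j$ and weight $\xi_j+\delta$.

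If some $\xi_j$ lies in $[\delta,1-\delta]$, its special item fits and earns at least $r$. Otherwise, $r$ ordinary items fit together. Thus $V_\infty\ge r$. At a vertex of $\Xi$, each special item is worthless or too heavy. A set with $t$ ordinary items is feasible on at most a fraction $2^{-t}$ of the vertices. Hence $V_K\le\log_2K$.

**Theorem 3.** *Fix $L\ge1$ and $\varepsilon>0$, and let Assumption 1 hold.*

1. *We have $V_K\ge V_\infty/(2L+1)$ for $K=n(n+1)^2/2$.*
2. *If $X_0$ consists of the independent sets of a matroid, then $V_K\ge\big(\frac1{L+1}-\varepsilon\big)V_\infty$ for some $K=n^{O(1)}$. The exponent depends only on $L$ and $\varepsilon$.*
3. *There is $c>0$ such that, for all large $n$, some knapsack instance with conflicts has $V_K<\big(\frac1{2L+1}+\varepsilon\big)V_\infty$ for all $K<2^{cn}$. Some instance with $X_0=\{0,1\}^n$ has $V_K<\big(\frac1{L+1}+\varepsilon\big)V_\infty$ for all $K<2^{cn}$. In both, $\Xi$ is a product of simplices.*

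### 4.1. Knapsack problem with conflicts

*Proof of part 1.* Let $0<v\le V_\infty$, let $t=v/(2L+1)$, and write $W(\xi,x)=\sum_\ell w_\ell(\xi)^\top x$. Every scenario admits a solution with profit at least $v$ and $W\le L$. That solution satisfies

$$
p(\xi)^\top x\ge t\,\big(1+2W(\xi,x)\big). \tag{6}
$$

By Proposition 1, there are $n+1$ solutions of which one satisfies (6) in each scenario. Our list consists of their intersections with all intervals of $[n]$.

Fix $\xi$ and one of these solutions $x$ that satisfies (6). Scan the items of $x$ in order, and open a new piece whenever the next item would violate a constraint. All pieces are feasible and belong to the list. Two consecutive pieces together have $W>1$, so there are at most $1+2W(\xi,x)$ pieces. By (6), one of them earns at least $t$. □

### 4.2. Knapsack problem over a matroid

We use two known facts about the matroid polytope $P=\operatorname{conv}(X_0)$.

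- **(M1)** For $z\in P$, one can sample in polynomial time an independent set $R$ with $\mathbb P(i\in R)=z_i$ and $\mathbb P(i,k\in R)\le z_iz_k$ for $i\ne k$ (Chekuri et al. 2010).
- **(M2)** If $y$ lies on a face of $P$ of dimension at most $L$, its non-integral coordinates sum to at most $L$ (Grandoni et al. 2014).

*Proof of part 2.* Let $0<v\le V_\infty$ and scale the profits so that $v=1$. Put $m=L+1$ and suppose that $\varepsilon\le1/(8m)$. We prove the guarantee $1/m-(L+7)\varepsilon$, which suffices. The list will contain all singletons, so we may restrict attention to the convex set $\Xi'=\{\xi\in\Xi:p_i(\xi)\le1/m\text{ for all }i\}$.

*Step 1: few fractional solutions.* For $\xi\in\Xi'$ and $z\in P$, let
$$G(\xi,z)=\big(1-p(\xi)^\top z,\ w_1(\xi)^\top z-1,\dots,w_L(\xi)^\top z-1\big)\in[-n,n]^m.$$
Let $\Lambda\subseteq\Delta_m$ be an $(\varepsilon/n)$-net in the $1$-norm, of size $n^{O(1)}$. For each $\lambda\in\Lambda$, Proposition 1 gives $z_\lambda\in P$ with $\lambda^\top G(\xi,z_\lambda)\le0$ on $\Xi'$.

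Fix $\xi\in\Xi'$. Every $\lambda\in\Delta_m$ admits $\lambda'\in\Lambda$ with $\lambda^\top G(\xi,z_{\lambda'})\le\varepsilon$. By the minimax theorem, some convex combination $z$ of the points $z_{\lambda'}$ has all coordinates of $G(\xi,z)$ at most $\varepsilon$. By Carathéodory's theorem in $\mathbb R^m$, it needs only $m+1$ of these points.

Multiply this combination by $\min\{1-2\varepsilon,\,1/p(\xi)^\top z\}$, and round its coefficients down to multiples of $\varepsilon/((m+1)n)$. The new point $z\in P$ satisfies

$$
1-4\varepsilon\le p(\xi)^\top z\le1,\qquad w_\ell(\xi)^\top z\le1-\varepsilon,\quad\ell\in[L]. \tag{7}
$$

It belongs to the set $Z$ of all combinations of $m+1$ points $z_\lambda$ whose coefficients are non-negative multiples of $\varepsilon/((m+1)n)$ with sum at most $1$. This set has size $n^{O(1)}$, contains $0$, and does not depend on $\xi$.

*Step 2: the list.* For each $z\in Z$, draw polynomially many samples $R$ from (M1). By Hoeffding's inequality, the following holds with probability at least $1/2$. For all $z$, $i$ and $k$, the sample averages of $R_i$ and of $(R_i-z_i)(R_k-z_k)$ exceed their expectations by at most $\varepsilon^3/n^2$. Fix such samples. For every $a\in[0,\varepsilon^3]^n$ with $a^\top z\le1$, we then have

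$$
\operatorname{avg}\big(a^\top(R-z)\big)^2\le\sum_ia_i^2z_i+\varepsilon^3\le2\varepsilon^3. \tag{8}
$$

The list consists of all independent sets within Hamming distance $C$ of a sample, for a large constant $C=C(L,\varepsilon)$. Since $0\in Z$, it includes all independent sets of size at most $C$.

*Step 3: the guarantee.* Fix $\xi\in\Xi'$, omit it from the notation, and take $z$ satisfying (7). By the pigeonhole principle, there is $\theta\in\{\varepsilon^3,\dots,\varepsilon^{2+\lceil1/\varepsilon\rceil}\}$ such that the items with profit in $(\varepsilon\theta,\theta]$ contribute at most $\varepsilon$ to $p^\top z$.

Call an item *large* if $p_i>\theta$. Call it *small* if $p_i\le\varepsilon\theta$ and all its weights are at most $\theta$. Let $z^{\rm l}$ and $z^{\rm s}$ be the corresponding restrictions of $z$. The items having a weight above $\theta$ have total $z$-value at most $L/\theta$. Consequently,
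$$p^\top(z^{\rm l}+z^{\rm s})\ge p^\top z-(L+1)\varepsilon,$$
and the items that are not small have total $z$-value at most $Q=1/(\varepsilon\theta)+L/\theta$.

Apply (8) to the restrictions of $p,w_1,\dots,w_L$ to the small items. At most a fraction $2m\varepsilon\le1/4$ of the samples deviate by more than $\varepsilon$ in one of these quantities. At most half of the samples contain more than $2(Q+1)$ items that are not small. Choose a sample $R$ with neither defect. Its set $R^{\rm s}$ of small items satisfies
$$p(R^{\rm s})\ge p^\top z^{\rm s}-\varepsilon,\qquad w_\ell(R^{\rm s})\le w_\ell^\top z^{\rm s}+\varepsilon .$$

Next, maximize $p^\top y$ over the points $y\in P$ that are supported on large items and satisfy $w_\ell^\top y\le w_\ell^\top z^{\rm l}$ for all $\ell$. An optimal vertex lies on a face of $P$ of dimension at most $L$. Its coordinates equal to $1$ form an independent set $U$ with $w_\ell(U)\le w_\ell^\top z^{\rm l}$. By (M2) and the definition of $\Xi'$, we have $p(U)\ge p^\top z^{\rm l}-L/m$.

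If $|U|>1/\theta$, then any $\lceil1/\theta\rceil$ items of $U$ form a feasible member of the list with profit at least $1$. Otherwise, the augmentation property extends $U$ to an independent subset of $U\cup R^{\rm s}$ that omits at most $|U|$ small items. The omitted profit is at most $\varepsilon$. This set is within distance $2(Q+1)+2/\theta\le C$ of $R$, and it is feasible by (7). Its profit is at least
$$(1-4\varepsilon)-(L+1)\varepsilon-2\varepsilon-\frac Lm=\frac1m-(L+7)\varepsilon.\qquad\square$$

### 4.3. Lower bounds

A *gadget of value $\rho$* is a finite set of items together with $s$ data sets, called *types*, and a vector $\lambda\in\Delta_s$. We require that, under the $\lambda$-mixture of the types, the whole set has profit greater than $\rho$ and weight less than $1$ in every constraint. We use two gadgets, with $\delta>0$ small.

*Conflicts.* There are $g\ge2L$ items. In type $0$, each has profit $1/g$ and no weight. In type $\ell\in[L]$, each has profit $1$, weight $(1+\delta)/2$ in constraint $\ell$, and no other weight. Take $\lambda_\ell=2(1-\delta)/g$ for $\ell\in[L]$. The mixture has total weights $1-\delta^2$ and profit $\lambda_0+2L(1-\delta)$. Any value $\rho<2L+1$ is therefore attainable. Items in different copies of this gadget are declared in conflict.

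*No conflicts.* There are $L+1$ items. In type $0$, all data vanish. In type $1$, all profits are $1$. Item $i<L$ has weight $1$ in constraint $i$, items $L$ and $L+1$ have weight $\frac12+\delta$ in constraint $L$, and all other weights are $\delta$. Total weights are at most $1+(L+1)\delta$. With $\lambda_1=1/(1+(L+2)\delta)$, any value $\rho<L+1$ is attainable. No two items of type $1$ fit together, whether or not they come from the same copy.

Both gadgets therefore have the following property.

> **(P)** If every copy of the gadget has a pure type, the gadget items of a feasible solution earn at most $1$.

Fix $\eta>0$ such that every mixture within $\eta$ of $\lambda$, in the maximum norm, has total weights at most $1$ and profit at least $\rho$. Given an uncertain distribution $\xi_j\in\Delta_q$, we *equip* it with one copy of the gadget for each coloring $\kappa$ of $[q]$ by types. The data of that copy mix the types with coefficients $\xi_j(\kappa^{-1}(\sigma))$. They are affine and satisfy Assumption 1. Lemma 1 gives a second property.

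> **(Q)** If $\max_a\xi_{ja}\le\eta$, some copy is feasible as a whole and earns at least $\rho$.

*Proof of part 3.* Let $\gamma\in(0,1)$, $\theta=\gamma\eta/\rho$, $q=\lceil2e/\theta\rceil$ and $\Xi=(\Delta_q)^r$. Equip each of the $r$ factors. For each pair $(j,a)$, add a *probe* item that has no conflicts, has profit $\rho\,\xi_{ja}/(\eta r)$, and has weight $1/r$ in the first constraint only. There are $O(r)$ items in total.

Consider any scenario. Either (Q) applies to some factor, or every factor has a symbol of mass above $\eta$. In the latter case, the corresponding $r$ probes fit and earn at least $\rho$. Hence $V_\infty\ge\rho$.

A solution with more than $r$ probes is never feasible. Fix any other solution and draw a uniformly random vertex of $\Xi$. The number of its probes with positive profit is a sum of independent binary variables, one for each factor, with mean at most $r/q$. By (2), these probes earn less than $\gamma$ except with probability at most $2^{-\theta r}$.

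If $K<2^{\theta r}$, there is thus a vertex at which the probes of every feasible member of the list earn less than $\gamma$. At a vertex all copies have pure types, so (P) gives $V_K\le1+\gamma$. It remains to take $\gamma$ small and $\rho$ close to $2L+1$ or $L+1$. □

## 5. Computational complexity

In this section the data are rational and $\Xi$ is a polytope given by linear inequalities. The proofs of Theorem 2(1) and Theorem 3(1–2) use the fully adaptive value only through Proposition 1. Given a target value and a linear optimization oracle for $X_0$, they therefore yield polynomial-time procedures. Each either proves that the target is unattainable, or returns a list with the stated guarantee relative to the target. In the matroid case the test is deterministic, and the list is correct with probability at least $1/2$.

These factors cannot be improved by any method, even when the oracle is trivial.

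**Theorem 4.** *Fix $L\ge1$. The following tasks are $\mathcal{NP}$-hard.*

1. *For fixed $\alpha\in[1,L+1)$, distinguishing instances of Section 3 in which every scenario can be $1$-served from those in which some scenario cannot be $\alpha$-served. This holds for the shortest path problem on parallel arcs.*
2. *For fixed $\rho\in(1,L+1)$, distinguishing $V_n\ge\rho$ from $V_\infty\le1$, under Assumption 1 and with $X_0=\{0,1\}^n$.*
3. *For fixed $\rho\in(1,2L+1)$, making the same distinction for the knapsack problem with a complete multipartite conflict graph, under Assumption 1.*

*Proof.* We use the hardness of label cover (Arora et al. 1998, Raz 1998). For every $\gamma>0$, there is a finite label set for which the following is $\mathcal{NP}$-hard. The input is a graph with a set of allowed label pairs on each edge. One must decide whether some labeling satisfies all edges, or none satisfies more than a fraction $\gamma$ of them. The list decoding below is the usual one for promise problems (see Austrin et al. 2017).

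For parts 2 and 3, take the corresponding gadget of value $\rho$, its constant $\eta$, and $\gamma<\eta^2$. A scenario assigns a distribution on labels to each vertex and a distribution $\xi_e$ on allowed pairs to each edge, with consistent marginals. If this polytope is empty, the label cover instance is not satisfiable, and we detect this in polynomial time. Otherwise, equip every $\xi_e$ as in Section 4.3, without probes.

A satisfying labeling gives a scenario in which all copies have pure types, so $V_\infty\le1$ by (P).

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges. If some scenario had a pair of mass above $\eta$ on every edge, we could label each vertex uniformly among its at most $1/\eta$ labels of mass above $\eta$. Each edge would then be satisfied with probability at least $\eta^2>\gamma$, a contradiction. So (Q) applies to some edge in every scenario. The list of all copies has at most $n$ members and gives $V_n\ge\rho$.

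For part 1, choose a rational $\beta\in(\alpha,L+1)$, then $\eta>0$ with $\beta(\frac1{L+1}+\eta)\le1$, and $\gamma<\eta^2$. Use the same polytope. Create an arc for each edge $e$ and each coloring $\kappa$ of its allowed pairs by $\{0,\dots,L\}$. This arc consumes $\beta\,\xi_e(\kappa^{-1}(\ell))$ of resource $\ell$. Under a satisfying labeling, every arc consumes $\beta>\alpha$ of some resource. In the other case, every scenario has an edge with all masses at most $\eta$, and Lemma 1 gives an arc that $1$-serves it. □

## 6. Concluding remarks

Under objective uncertainty, a short list loses nothing. With a single uncertain knapsack constraint and items that fit on their own, it can lose half of the adaptive profit, or two thirds in the presence of conflicts. Polynomial lists essentially attain these limits, and no subexponential list improves on them in the worst case.

Our upper bounds use lists whose length grows with the instance, so they do not address the small values of $K$ used in computations. Our lower bounds use many uncertain parameters that are shared between items. Better guarantees may hold for boxes, or for budgeted sets in which each item has its own deviation. The feasible set in Theorem 2(2) is designed for the proof, and we do not know whether the same bound holds for shortest paths when $L\ge2$. For $L\ge2$, the exact power of the logarithm in Theorem 2 remains open, as does whether the factor $\alpha=2$ can be reached with $2^{o(n)}$ solutions.

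## Appendix A: Proof of Theorem 2(3)

Let $m=L+1$ and $N=mn$. Replace each scenario by its vector of coefficients, so that $\Xi\subseteq\mathbb R^N_+$. A solution then has $m$ non-negative *rows* $a$, and its consumptions are the numbers $a^\top\xi$. Fix $\varepsilon\in(0,1)$ with $2\frac{1+\varepsilon}{1-\varepsilon}+3\varepsilon\le\alpha$, and put

$$
M=\frac{\varepsilon^2\ln N}{20\,m\ln\ln N},\qquad R=(\ln N)^5.
$$

We prove the following claim for large $N$.

> For every finitely supported distribution $\mu$ on $\Xi$, some solution $\alpha$-serves a set of mass at least $\exp(-O(N\ln M/M))$.

The claim implies the theorem. The at most $m2^n$ hyperplanes $a^\top\xi=\alpha$ cut $\mathbb R^N$ into $2^{O(N^2)}$ faces, and scenarios in the same face are served by the same solutions. Choose one scenario in each face that intersects $\Xi$. Apply the claim repeatedly to the uniform distribution on the chosen scenarios not yet served. This ends after $O(N^2)\exp(O(N\ln M/M))$ rounds, and $\ln M/M=O((\ln\ln N)^2/\ln N)$.

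*Step 1: bounding the coordinates.* Let $\xi^0\in\Xi$ be the mean of $\mu$. We only use points in the convex hull of the support. We may therefore discard the coordinates where $\xi^0$ vanishes and rescale the others so that $\xi^0=(1,\dots,1)$.

By Markov's inequality, at least half of the mass lies on scenarios $\omega$ with $\sum_i\omega_i\le2N$. For each of them, record $\lceil\omega_i/(\varepsilon M)\rceil$ if $\omega_i>M$, and $0$ otherwise. The record is a non-negative integer vector with sum at most $4N/(\varepsilon M)$, so there are $\exp(O(N\ln M/M))$ records.

Condition $\mu$ on the most likely record, and let $J$ be its support. All remaining scenarios $\omega,\omega'$ satisfy

$$
\omega'_i\le(1+\varepsilon)\omega_i\ \text{ for }i\in J,\qquad \omega'_i\le M\ \text{ for }i\notin J. \tag{9}
$$

*Step 2: concentration.* This step is a variant of conditioning to remove correlations (Raghavendra and Tan 2012). Let $\|\cdot\|$ be the Euclidean norm on the coordinates outside $J$. Let $y(E)$ be the conditional mean on a set $E$ of remaining scenarios. Among all partitions of the remaining scenarios, choose one that maximizes

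$$
\sum_E\mu(E)\|y(E)\|^2-M^3\sum_E\mu(E)\ln\frac1{\mu(E)}.
$$

The first sum always lies in $[0,NM^2]$. Comparison with the trivial partition shows that the entropy of the chosen one is at most $N/M$. Some cell $E$ thus has mass at least $e^{-N/M}$. Let $\nu$ be the distribution conditioned on $E$, and let $y=y(E)\in\Xi$.

Suppose that a subset $E'$ with $\nu(E')=t>0$ is split off from $E$. The first sum increases by at least $\mu(E)\,t\,\|y(E')-y\|^2$, and the entropy by at most $\mu(E)\,t\ln(e/t)$. By maximality, $\|y(E')-y\|^2\le M^3\ln(e/t)$. For any non-zero vector $a'$ supported outside $J$, the Cauchy–Schwarz inequality now gives

$$
\nu\{\omega':a'^\top(\omega'-y)>\varepsilon\}\le\exp\Big(1-\frac{\varepsilon^2}{M^3\|a'\|^2}\Big). \tag{10}
$$

*Step 3: one solution for many scenarios.* For each $\omega\in E$, choose a solution $x_\omega$ that $1$-serves the scenario $\varepsilon\xi^0+\frac{1-\varepsilon}2(y+\omega)$. Each of its rows satisfies

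$$
\sum_ia_i\le\frac1\varepsilon,\qquad a^\top y+a^\top\omega\le\frac2{1-\varepsilon}. \tag{11}
$$

Let $\bar a$ be the sum of its $m$ rows. By the pigeonhole principle, there is an integer $k$ with $0\le k\le mM/\varepsilon^2$ such that the entries of $\bar a$ in $(R^{-k-1},R^{-k}]$ sum to at most $\varepsilon/M$. Note that $R^k\le N^{1/4}$. The set $S=\{i\notin J:\bar a_i>R^{-k}\}$ has at most $mR^k/\varepsilon$ elements.

Label $\omega$ by $k$, by $S$, and by the integers $\lceil\omega_i/\varepsilon^2\rceil$ for $i\in S$. There are $O(M)$ values of $k$, and $\exp(O(R^k\ln N))$ labels for each of them. Hence, for some $k$, the scenarios with some common label form a set $E^*$ with
$$\nu(E^*)\ge\exp(-O(R^k\ln N)).$$

Fix $\omega\in E^*$ and a row $a$ of $x_\omega$. For $\omega'\in E^*$, we split $a^\top\omega'$ into three parts.

- The coordinates in $J\cup S$ contribute at most $(1+\varepsilon)a^\top\omega+\varepsilon$, by (9), (11) and the common label.
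- The coordinates outside $J$ with $\bar a_i\in(R^{-k-1},R^{-k}]$ contribute at most $\varepsilon$, by (9).
- The restriction $a'$ of $a$ to the other coordinates has $\|a'\|^2\le R^{-k-1}/\varepsilon$. By (10) and $M\le\ln N$, it contributes at most $a^\top y+\varepsilon$, except on a set of $\nu$-mass at most $\exp(1-\varepsilon^3R^k\ln^2N)$.

For large $N$, the exceptional sets of the $m$ rows together have mass at most $\nu(E^*)/2$. On the rest of $E^*$, every row satisfies

$$
a^\top\omega'\le(1+\varepsilon)(a^\top\omega+a^\top y)+3\varepsilon\le\alpha.
$$

In terms of the original distribution, $x_\omega$ therefore $\alpha$-serves a set of mass at least
$$\exp\big(-O(N\ln M/M)-N/M-O(N^{1/4}\ln N)\big).$$
This proves the claim. □
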